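# Near-Optimal Co-clustering with Few Clusters on One Side

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $(k,\ell)$-co-clustering approximates a matrix by one that is constant on the blocks formed by $k$ row clusters and $\ell$ column clusters. The known approximation algorithms for real matrices reduce the problem to one-sided clustering. The reduction loses a factor of $3$ under the entrywise $\ell_p$ norm and $\sqrt2$ under the Frobenius norm. We lower the loss to $1+\varepsilon$ for every fixed $p\ge1$, in time exponential only in $\min\{k,\ell\}$, with a nearly linear exponent.

As a consequence, co-clustering has a polynomial-time approximation scheme under every such norm as soon as *one* of the two numbers of clusters is fixed. When both numbers are large we show that, under the Unique Games Conjecture, the factor $\sqrt2$ cannot be beaten in polynomial time even if optimal row and column clusterings are supplied.

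**ACM Classification:** F.2.2

**AMS Classification:** 68W25, 68Q17

**Key words and phrases:** co-clustering, biclustering, approximation scheme, sampling

## 1 Introduction

Many data sets record a number for each pair of objects of two kinds, such as documents and words, or genes and experimental conditions. Co-clustering, which goes back to Hartigan [13], summarizes such a matrix by grouping the rows into $k$ clusters and the columns into $\ell$ clusters, and storing one value per block. The error of the summary is its entrywise $\ell_p$ distance from the matrix.

Anagnostopoulos, Dasgupta, and Kumar [1] analyzed the algorithm that clusters the rows and the columns separately. If each one-sided problem is solved within a factor $\alpha$, the result is a $3\alpha$-approximation for every $p\ge1$ and a $\sqrt2\alpha$-approximation for $p=2$. They also proved NP-hardness for $p\in\{1,2\}$, already with two row clusters and polynomially many column clusters, and asked whether some norm admits a polynomial-time approximation scheme (PTAS).

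Better one-sided algorithms do not answer this question, since the factors $3$ and $\sqrt2$ remain when $\alpha=1$. A matrix can have many equally good row clusterings, of which only a few fit a good column clustering. We show how to find one of these few without knowing the column clustering.

**Main contributions** Let $N$ be the input size and let $p\ge1$ be fixed. By transposing we may assume $k\le\ell$.

- **From $3\alpha$ to $(1+\varepsilon)\alpha$** (Theorem 3.6). An $\alpha$-approximation for one-sided clustering with prescribed candidate centers yields a $(1+\varepsilon)\alpha$-approximation for co-clustering in time
$$\exp\big(O(k\,\varepsilon^{-2p}\log^2(2k/\varepsilon))\big)\cdot N^{O(1)},$$
whatever the value of $\ell$. For fixed $\varepsilon$ this is polynomial up to $k=O(\log N/(\log\log N)^2)$.
- **A PTAS for fixed $k$ and arbitrary $\ell$** (Theorem 3.10). The scheme is deterministic. It answers the question of [1] for every finite $p\ge 1$, in a range of parameters that contains the NP-hard instances above.
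- **Hardness for many clusters** (Theorem 4.1). Under the Unique Games Conjecture, Frobenius co-clustering with unrestricted $k$ and $\ell$ is hard to approximate within $\sqrt2-\varepsilon$, even given optimal row and column clusterings.

We do not improve the polynomial-time ratio when both $k$ and $\ell$ are large.

The main tool is Theorem 3.1. It produces a random labeling of the rows that, for any $k$ centers unknown to the algorithm, has a fair chance of being an almost optimal assignment to those centers. The centers need not be means or medians of their clusters. They may therefore satisfy a global constraint, such as having only $\ell$ distinct columns.

**Related work** Puolamäki, Hanhijärvi, and Garriga [20] independently obtained the factor $\sqrt2$, and a factor $1+\sqrt2$ for $0/1$ matrices with $p=1$. Jegelka, Sra, and Banerjee [14] extended separate clustering to tensors. Even with an optimal row clustering, the arguments of [1] give only $2+\alpha$ in general and $\sqrt{1+\alpha^2}$ for $p=2$.

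The one-sided factors have improved recently. With prescribed candidate centers, and up to an additive $\varepsilon$, one can take $\alpha=((3^p+1)/2)^{1/p}$ for all $p$ [5] and $\alpha=\sqrt{11/3}$ for $p=2$ [6]. A recent preprint obtains $1+2/e$ for $p=1$ [18].

For $0/1$ matrices with both $k$ and $\ell$ fixed, Wulff, Urner, and Ben-David [22] gave a PTAS for maximizing agreements. In the same setting, a PTAS for $p=1$ follows from the schemes for binary low-rank approximation of Ban et al. [2] and Fomin et al. [11], by guessing the block values. We know of no earlier PTAS that allows an arbitrary $\ell$.

Our proofs borrow several ideas. Lists of centers that serve every partition were introduced for constrained $k$-means [8, 3]; we exchange the roles of centers and partitions. Guessing a sketch of an unknown solution comes from low-rank approximation [21, 2]. Our sketch is an instance of Maurey's empirical method [19], and describing a point relative to its nearest known point is the device used in terminal embeddings [10]. For $k$-median, the situation of Section 3.4, in which only the centers are low-dimensional, was studied by Driemel et al. [9]. Section 4 uses the usual hypercube encoding of labels and decoding by influential coordinates [17].

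## 2 Preliminaries and problem definition

Throughout, $p\ge1$ is fixed and constants in $O(\cdot)$ may depend on $p$. We write $\|\cdot\|$ for the $\ell_p$ norm of a vector and the entrywise $\ell_p$ norm of a matrix. The input is a rational $m\times n$ matrix $A$, with rows $a_1,\dots,a_m$ and columns $x_1,\dots,x_n$, and integers $k\le m$ and $\ell\le n$.

A co-clustering consists of labelings $\sigma:[m]\to[k]$ and $\psi:[n]\to[\ell]$ and a matrix $M\in\mathbb R^{k\times\ell}$. Its *cost* is
$$\sum_{i,j}|A_{ij}-M_{\sigma(i)\psi(j)}|^p,$$
and its *error* is the $p$th root of the cost. As in [1], approximation factors refer to the error, whose minimum is denoted by $\mathrm{OPT}$. Splitting a cluster never increases the cost. We may therefore allow empty clusters in the output and still assume that an optimal solution has none. We treat $p$th powers, roots, and the one-variable convex minimization that gives a block value as exact operations.

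The *$k$-means$_p$* problem asks for $k$ centers that minimize the $p$th root of the sum of the $p$th powers of the distances from given points to their nearest centers. In the *discrete* version the centers must come from a given finite set $F$. We use the following result only to get started, and any other constants would do.

**Theorem 2.1** ([1, Theorem 3.4 and Corollary 3.7]). *In polynomial time one can compute a $16$-approximation for $k$-means$_p$ and a $48$-approximation for $(k,\ell)$-co-clustering.*

For real $y,v$ define
$$h(y,v)=|y-v|^p-|y|^p-|v|^p.$$
This function is symmetric and vanishes when $v=0$. For $v\ne0$ we have $h(y,v)=|v|^ph(y/v,1)$.

**Lemma 2.2.** *There is a constant $C_0=C_0(p)$ such that the following holds for all $\delta\in(0,1]$, with $B=C_0\delta^{1-p}$. For vectors $y,v$,*
$$\big|\,\|y-v\|^p-\|y\|^p\,\big|\le\delta\|y\|^p+B\|v\|^p,\tag{2.1}$$
*and for real $y,v$,*
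$$|h(y,v)|\le\delta|y|^p+B|v|^p.\tag{2.2}$$

*Proof.* Put $c=p2^{p-1}$. By the triangle inequality and the mean value theorem, the left side of (2.1) is at most
$$p\|v\|(\|y\|+\|v\|)^{p-1}\le c\|v\|\,\|y\|^{p-1}+c\|v\|^p.$$
The first term on the right is at most $\delta\|y\|^p$ if $c\|v\|\le\delta\|y\|$, and at most $c^p\delta^{1-p}\|v\|^p$ otherwise. Both claims follow with $C_0=2c^p+1$. □

We write $\Phi(k,\varepsilon)$ for any quantity of the form $\exp(O(k\varepsilon^{-2p}\log^2(2k/\varepsilon)))$, where $0<\varepsilon\le1$.

## 3 Algorithm

The algorithm draws many row labelings. For each of them it clusters the columns, using only centers that are constant on every row cluster.

**Algorithm 1:** `Co-cluster-Sample`$(A,k,\ell,\varepsilon)$

1. Compute a $48$-approximate co-clustering and let $T$ be its cost. If $T=0$, return it.
2. Put $\varepsilon'=\varepsilon/(4\cdot48^p)$, and let $\beta$ be the lower bound on the success probability in Theorem 3.1 for accuracy $\varepsilon'$. Repeat $\lceil3/\beta\rceil$ times:
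   - Draw $\sigma\leftarrow$ `Label`$(A,k,T,\varepsilon')$.
   - Construct the set $F$ of Lemma 3.5 for $\sigma$, with $\gamma=\varepsilon/100$.
   - Compute an $\alpha$-approximate solution of discrete $\ell$-means$_p$ on the columns with candidates $F$. Together with $\sigma$ it defines a co-clustering.
3. **return** the cheapest co-clustering found.

Sections 3.1 and 3.2 supply the two subroutines, and Section 3.3 combines them.

### 3.1 Labeling the rows

**Theorem 3.1.** *Let $T>0$ and $0<\varepsilon\le1$. Suppose that $c_1,\dots,c_k\in\mathbb R^n$ and a surjective map $\sigma^*:[m]\to[k]$ satisfy $\sum_i\|a_i-c_{\sigma^*(i)}\|^p\le T$. With probability at least $1/(m\,\Phi(k,\varepsilon))$, the labeling $\sigma$ returned by* `Label`$(A,k,T,\varepsilon)$ *satisfies*
$$\sum_i\|a_i-c_{\sigma(i)}\|^p\le\sum_i\|a_i-c_{\sigma^*(i)}\|^p+\varepsilon T.$$

The procedure describes each unknown center $c_t$ as a known point $z_t$ plus a displacement. It guesses the length of the displacement and a few of its coordinates, and estimates all distances to $c_t$ from these guesses.

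Let $\delta=\varepsilon/C_1$, where $C_1=C_1(p)$ is sufficiently large. Put
$$B=C_0\delta^{1-p},\qquad\Gamma=3^{p+1},\qquad\Lambda=\lceil k/\delta^2\rceil,\qquad s=\lceil2B^2\delta^{-2}\ln(2k)\rceil,$$
$$\mathcal L=\big\{(\delta T/m)(1+\delta)^e:\ e=0,1,\dots,\lceil\log_{1+\delta}(17^pm/\delta)\rceil\big\}.$$
Let $g(y)$ be the point of $[-B,B]$ nearest to $h(y,1)$. By (2.2) we have $|h(y,1)-g(y)|\le\delta|y|^p$, and hence
$$\big|h(y,v)-|v|^pg(y/v)\big|\le\delta|y|^p\qquad(v\ne0).\tag{3.1}$$

**Algorithm 2:** `Label`$(A,k,T,\varepsilon)$

1. Compute the centers $b_1,\dots,b_k$ of a $16$-approximate $k$-means$_p$ clustering of the rows.
2. For each $t\in[k]$, draw $z_t$ uniformly from $b_1,\dots,b_k$ and $V_t$ uniformly from $\mathcal L$, all independently.
3. For each row $i$ put
$$y_{it}=a_i-z_t,\qquad u_{it}=\|y_{it}\|^p+V_t+T/m,\qquad S_i=\{t:u_{it}\le\Gamma^2\min_{t'}u_{it'}\}.$$
4. For each $t\in[k]$ and $j\in[n]$ put
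$$q_t(j)=\frac{\sum_{i:\,t\in S_i}|y_{itj}|^p}{\sum_{i:\,t\in S_i}\|y_{it}\|^p},\qquad\Delta_{tj}=\delta\,(q_t(j)V_t)^{1/p}.$$
If the denominator is zero, take $q_t$ uniform.
5. For each $t$ draw $s$ independent pairs $(j,\kappa)$, where $j$ has distribution $q_t$ and $\kappa$ is independently uniform in $\{-\Lambda,\dots,\Lambda\}$. Summing over the pairs drawn for $t$, put
$$\hat E_{it}=\|y_{it}\|^p+V_t+\frac{V_t}{s}\sum_{(j,\kappa):\,\kappa\ne0}g\Big(\frac{y_{itj}}{\kappa\Delta_{tj}}\Big).$$
6. **return** the labeling $\sigma(i)=\operatorname{argmin}_{t\in S_i}\hat E_{it}$.

One call takes time polynomial in $N$ and $1/\varepsilon$. For the analysis, fix centers as in the theorem and define
$$D_{it}=\|a_i-c_t\|^p,\qquad r_i=\min_t\|a_i-b_t\|,\qquad w_i=\min_tD_{it}+r_i^p+T/m.$$
Step 1 guarantees $\sum_ir_i^p\le16^pT$, so
$$\sum_iw_i=O(T).\tag{3.2}$$

We say that step 2 is *correct* if, for every $t$, the point $z_t$ is the one among $b_1,\dots,b_k$ nearest to $c_t$ (ties broken by index), and $V_t$ is the least element of $\mathcal L$ that is at least $\|v_t\|^p$, where $v_t=c_t-z_t$. Such an element exists. Indeed, surjectivity of $\sigma^*$ puts $c_t$ within distance $T^{1/p}$ of some row $i$, and $r_i\le16T^{1/p}$, so $\|v_t\|^p\le17^pT$.

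Step 2 is correct with probability at least $(k|\mathcal L|)^{-k}$, and then
$$\|v_t\|^p\le V_t\le(1+\delta)\|v_t\|^p+\delta T/m.\tag{3.3}$$
The next three lemmas are conditioned on this event, which fixes everything computed in steps 3 and 4. The first shows that the set $S_i$ keeps the best label for row $i$ and excludes the very expensive ones.

**Lemma 3.2.** *For all $i,t$ we have $D_{it}\le\Gamma u_{it}$. Every $t$ minimizing $D_{it}$ belongs to $S_i$, and every $t\in S_i$ satisfies $u_{it}\le\Gamma^3w_i$.*

*Proof.* Let $X=D_{it}+r_i^p$. Some $b_{t'}$ is within $r_i$ of $a_i$, so the choice of $z_t$ gives
$$\|v_t\|\le D_{it}^{1/p}+r_i\le2X^{1/p},\qquad\|y_{it}\|\le D_{it}^{1/p}+\|v_t\|\le3X^{1/p}.$$
In the other direction, $D_{it}\le2^{p-1}(\|y_{it}\|^p+V_t)$ and $r_i\le\|y_{it}\|$. Together with (3.3), these bounds give
$$\Gamma^{-1}(X+T/m)\le u_{it}\le\Gamma(X+T/m).$$
In particular $u_{it}\ge w_i/\Gamma$ for all $t$, and $u_{it}\le\Gamma w_i$ when $t$ minimizes $D_{it}$. The claims follow. □

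We next round the displacements. Call coordinate $j$ *heavy* for $t$ if $|v_{tj}|>\Lambda\Delta_{tj}$, and let $H_t$ be the set of these coordinates. If $j\in H_t$ or $\Delta_{tj}=0$, put $\kappa_{tj}=0$. Otherwise let $\kappa_{tj}$ be $v_{tj}/\Delta_{tj}$ rounded toward zero. Then $|\kappa_{tj}|\le\Lambda$, and the numbers $\hat v_{tj}=\kappa_{tj}\Delta_{tj}$ satisfy $|\hat v_{tj}|\le|v_{tj}|$. Define
$$E_{it}=\|y_{it}\|^p+V_t+\sum_{j:\,\hat v_{tj}\ne0}|\hat v_{tj}|^p\,g(y_{itj}/\hat v_{tj}).$$

The heavy coordinates may carry most of the norm of $v_t$, and step 5 cannot guess them. However, the relevant rows differ little from $z_t$ on these coordinates, so the term $V_t$ already accounts for their contribution.

**Lemma 3.3.** $\sum_i\max_{t\in S_i}|D_{it}-E_{it}|=O(\delta T)$.

*Proof.* Fix $i,t$ and omit these subscripts. Let $v'$ agree with $v$ on $H$ and with $\hat v$ elsewhere. Then $\|v-v'\|^p\le\sum_j\Delta_j^p=\delta^pV$. Since $D=\|y-v\|^p$, inequality (2.1) and Lemma 3.2 give
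$$\big|D-\|y-v'\|^p\big|\le\delta D+C_0\delta V=O(\delta u).$$
In the same way, (2.1) and (3.3) give $\big|V-\|v'\|^p\big|=O(\delta u)$. Now expand
$$\|y-v'\|^p=\|y\|^p+\|v'\|^p+\sum_{j\notin H}h(y_j,\hat v_j)+\sum_{j\in H}h(y_j,v_j).$$
By (3.1), the first sum differs from the sum in the definition of $E$ by at most $\delta\|y\|^p$. By (2.2) with the arguments exchanged, the second sum has absolute value at most $\delta V+B\sum_{j\in H}|y_j|^p$. Therefore
$$|D_{it}-E_{it}|\le O(\delta u_{it})+B\sum_{j\in H_t}|y_{itj}|^p.\tag{3.4}$$

Take the maximum over $t\in S_i$ and sum over $i$. The first term of (3.4) contributes $O(\delta T)$, by Lemma 3.2 and (3.2).

For the second term, note that a heavy coordinate satisfies $|v_{tj}|^p>(\Lambda\delta)^pq_t(j)V_t$. Summing over $j\in H_t$ gives $q_t(H_t)\le(\Lambda\delta)^{-p}\le\delta^p/k$. Bounding the maximum by a sum and using the definition of $q_t$, the contribution is at most
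$$B\sum_t\ \sum_{i:\,t\in S_i}\ \sum_{j\in H_t}|y_{itj}|^p
=B\sum_tq_t(H_t)\sum_{i:\,t\in S_i}\|y_{it}\|^p
\le B\delta^p\,\Gamma^3\sum_iw_i=O(\delta T).\qquad\square$$

**Lemma 3.4.** *With probability at least $\frac12(3\Lambda^{p+1})^{-ks}$ over step 5,*
$$\sum_i\max_{t\in S_i}|\hat E_{it}-E_{it}|\le2\delta\,\Gamma^3\sum_iw_i.\tag{3.5}$$

*Proof.* We first analyze an ideal distribution $\Pi_t$ on pairs, which depends on $c_t$. For each $j$ with $\kappa_{tj}\ne0$, it gives the pair $(j,\kappa_{tj})$ probability $|\hat v_{tj}|^p/V_t$. These probabilities sum to at most $1$. The remaining mass goes to the pairs $(j,0)$, in proportion to $q_t(j)$.

Suppose the pairs for each $t$ are drawn independently from $\Pi_t$. Then $\hat E_{it}$ has mean $E_{it}$, and $(\hat E_{it}-E_{it})/V_t$ is a centered average of $s$ independent variables with values in $[-B,B]$. By Hoeffding's lemma it is subgaussian with variance proxy $B^2/s$. The maximal inequality for subgaussian variables gives, for every $i$,
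$$\mathbb E\max_{t\in[k]}\frac{|\hat E_{it}-E_{it}|}{V_t}\le B\sqrt{\frac{2\ln(2k)}s}\le\delta.$$
For $t\in S_i$ we have $V_t\le u_{it}\le\Gamma^3w_i$. By Markov's inequality, (3.5) holds with probability at least $1/2$ under the ideal distributions.

Since $|\hat v_{tj}|^p/V_t=(|\kappa_{tj}|\delta)^pq_t(j)$, every pair satisfies $\Pi_t(j,\kappa)\le\Lambda^pq_t(j)$. Step 5 draws that pair with probability $q_t(j)/(2\Lambda+1)\ge\Pi_t(j,\kappa)/(3\Lambda^{p+1})$. Thus each outcome of the $ks$ draws has actual probability at least $(3\Lambda^{p+1})^{-ks}$ times its ideal probability. Summing over the outcomes that satisfy (3.5) proves the lemma. □

*Proof of Theorem 3.1.* Suppose that step 2 is correct and that (3.5) holds. The set $S_i$ contains a label minimizing $D_{it}$, so
$$D_{i\sigma(i)}\le\min_tD_{it}+2\max_{t\in S_i}|\hat E_{it}-D_{it}|.$$
By Lemma 3.3, (3.5), and (3.2), the last terms sum to $O(\delta T)$. This is at most $\varepsilon T$ when $C_1$ is large enough.

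The two events hold together with probability at least $\frac12(k|\mathcal L|)^{-k}(3\Lambda^{p+1})^{-ks}$. We have $|\mathcal L|=O(\xi/\delta)$ for $\xi=\ln(3m/\delta)$, and $\xi^k\le k!\,e^\xi=3k!\,m/\delta$. Also $s=O(\delta^{-2p}\log(2k))$ and $\log(3\Lambda^{p+1})=O(\log(2k/\delta))$. The probability is therefore at least $1/(m\,\Phi(k,\varepsilon))$. □

### 3.2 Clustering the columns

For a labeling $\sigma:[m]\to[k]$, let $W_\sigma\subseteq\mathbb R^m$ be the space of vectors that are constant on each class of $\sigma$. Its dimension is at most $k$. Completing $\sigma$ to a co-clustering is the same as assigning the columns to $\ell$ centers in $W_\sigma$, and the errors agree. The next lemma makes the set of centers finite.

**Lemma 3.5.** *Given $\sigma$, $T>0$, and $0<\gamma\le1$, one can list a set $F\subseteq W_\sigma$ of size $O(n\log(2n))(2k/\gamma+1)^k$ with the following property. If $\ell$ centers in $W_\sigma$ serve the columns with error $\theta\le(2T)^{1/p}$, then some $\ell$ centers in $F$ serve them with error at most $(1+2\gamma)\theta+\gamma T^{1/p}$.*

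*Proof.* For each nonempty class $I_t$ let $e_t=|I_t|^{-1/p}\mathbf 1_{I_t}$. These vectors form a basis of $W_\sigma$, and $\|\sum_t\lambda_te_t\|=\|\lambda\|$. Let $P$ replace each coordinate of a vector by the average over its class. This is a projection onto $W_\sigma$, and by Jensen's inequality it does not increase the norm.

Put $R_0=(T/n)^{1/p}$. Let $F$ consist of the points
$$Px_j+\frac{\gamma R}k\sum_t\lambda_te_t,$$
where $j\in[n]$, $R\in\{2^eR_0:0\le e\le\lceil\log_2(2n)\rceil\}$, and the $\lambda_t$ are integers with $|\lambda_t|\le k/\gamma$.

Let $\mu$ be a center that serves some column. Let $x_j$ be the column nearest to $\mu$, at distance $\rho\le\theta$. The least listed $R\ge\rho$ exists and satisfies $R\le2\rho+R_0$. The vector $\mu-Px_j=P(\mu-x_j)$ has norm at most $R$. Rounding its coordinates in the basis $(e_t)$ toward zero gives $f\in F$ with $\|f-\mu\|\le\gamma R$. Every column $x$ has $\|x-\mu\|\ge\rho$, so
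$$\|x-f\|\le(1+2\gamma)\|x-\mu\|+\gamma R_0.$$
Replace each center in this way and apply Minkowski's inequality over the $n$ columns. □

### 3.3 A $(1+\varepsilon)\alpha$-approximation

**Theorem 3.6.** *Let $p\ge1$ be fixed, and suppose that discrete $\ell$-means$_p$ has a polynomial-time $\alpha$-approximation algorithm. For all $k,\ell$ and $0<\varepsilon\le1$, Algorithm 1 runs in time $\Phi(k,\varepsilon)N^{O(1)}$ and returns a $(1+\varepsilon)\alpha$-approximate co-clustering with probability at least $2/3$. For $p=2$, an $\alpha$-approximation for ordinary $\ell$-means$_2$ suffices.*

*Proof.* We may assume $T>0$. By Theorem 2.1, $\mathrm{OPT}^p\le T\le48^p\,\mathrm{OPT}^p$. Let $(\sigma^*,\psi^*,M^*)$ be optimal with no empty clusters, and put $c_t=(M^*_{t\psi^*(j)})_{j\in[n]}$. These centers and $\sigma^*$ satisfy the hypothesis of Theorem 3.1. So with probability at least $1-e^{-3}$, some iteration draws a labeling $\sigma$ for which $(\sigma,\psi^*,M^*)$ has cost at most
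$$\mathrm{OPT}^p+\varepsilon'T\le(1+\varepsilon/4)\,\mathrm{OPT}^p\le2T.$$

The column centers of this co-clustering lie in $W_\sigma$. By Lemma 3.5, the discrete instance of that iteration has optimal error at most
$$\big((1+2\gamma)(1+\varepsilon/4)+48\gamma\big)\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
The subroutine therefore yields error at most $(1+\varepsilon)\alpha\,\mathrm{OPT}$. If it is randomized, we first raise its success probability to $0.9$ by repetition. Both the number of iterations and $|F|$ are at most $\Phi(k,\varepsilon)N^{O(1)}$, which gives the running time.

For $p=2$ and $f\in W_\sigma$ we have $\|x-f\|^2=\|x-Px\|^2+\|Px-f\|^2$. The first term does not depend on $f$. It is thus enough to approximate ordinary $\ell$-means$_2$ on the points $Px_j$ in the Euclidean space $W_\sigma$. □

Byrka et al. give polynomial-time algorithms for the discrete problem whose cost, measured in $p$th powers, is within $(3^p+1)/2+\varepsilon$ of optimal in any metric [5, Theorem 1.1], and within $11/3+\varepsilon$ for $p=2$ in Euclidean space [6, Theorem 1.4]. Substituting them gives the following.

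**Corollary 3.7.** *For fixed $\varepsilon>0$ and $\min\{k,\ell\}=O(\log N/(\log\log N)^2)$, co-clustering can be approximated in randomized polynomial time within $((3^p+1)/2)^{1/p}+\varepsilon$, and within $\sqrt{11/3}+\varepsilon$ under the Frobenius norm.*

### 3.4 Approximation schemes

For fixed $k$ we can also bring $\alpha$ down to $1+\varepsilon$. Recall that a metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius.

**Theorem 3.8** ([12, 7]). *Consider clients and candidate centers in a finite metric of doubling dimension $d$. The task is to choose $\ell$ centers, with $\ell$ part of the input, minimizing the sum of the $p$th powers of the distances from the clients to their nearest centers. For fixed $d$ and $p\ge1$ there is a deterministic PTAS [12]. For $p\in\{1,2\}$ there is a randomized $(1+\varepsilon)$-approximation whose running time is a function of $(d,\varepsilon)$ times a fixed polynomial [7].*

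Clients may coincide here, since copies can be separated by tiny displacements along one extra axis while the doubling dimension stays bounded.

For $p\ne2$ the theorem does not apply directly. Our centers lie in a space of dimension at most $k$, but the columns do not, and projecting them changes the objective. We remove redundant columns instead. Call two columns $x,x'$ *twins* if
$$(1+\gamma)^{-1}\|x'-f\|\le\|x-f\|\le(1+\gamma)\|x'-f\|\qquad\text{for all }f\in F.$$

**Lemma 3.9.** *Let $0<\gamma\le1$, let $F$ lie in a subspace $W$ of dimension at most $k$, and let $X$ be a set of columns no two of which are twins. Then the doubling dimension of $F\cup X$ is bounded by a function of $k$ and $\gamma$.*

*Proof.* It suffices to bound the size of a set $Y\subseteq F\cup X$ whose pairwise distances lie in $(r/2,2r]$. Let $\rho(y)$ be the distance from $y$ to $W$.

First consider the points of $Y$ with $\rho(y)\le r/8$. Their nearest points in $W$ have pairwise distances in $(r/4,9r/4]$. Comparing volumes in $W$ shows that there are at most $19^k$ of them.

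The remaining points form a set $Y'\subseteq X$. Let $y_0$ minimize $\rho$ on $Y'$ and put $\rho_0=\rho(y_0)>r/8$. Then $Y'$ has diameter at most $16\rho_0$. By the same volume argument, the set
$$K=\{f\in W:\|f-y_0\|\le32\rho_0/\gamma\}$$
has a $(\gamma\rho_0/4)$-net $G$ with $|G|\le(513/\gamma^2)^k$. Give each $y\in Y'$ the *profile*
$$\left(\left\lfloor\frac{\|y-f\|-\|y_0-f\|}{\gamma\rho_0/2}\right\rfloor\right)_{f\in G}.$$
There are at most $(66/\gamma)^{|G|}$ profiles.

Suppose $y,y'\in Y'$ have the same profile, and let $f\in W$. If $f\in K$, their distances to $f$ are at least $\rho_0$ and differ by at most $\gamma\rho_0$, as we see by passing to the nearest point of $G$. If $f\notin K$, their distances to $f$ are at least $16\rho_0/\gamma$ and differ by at most $16\rho_0$. Hence $y$ and $y'$ are twins, so $y=y'$. This proves $|Y'|\le(66/\gamma)^{|G|}$. □

**Theorem 3.10.** *For every fixed $p\ge1$ and fixed $k$, the $(k,\ell)$-co-clustering problem with $\ell$ part of the input has a deterministic PTAS. For $p\in\{1,2\}$ there is also a randomized $(1+\varepsilon)$-approximation with running time $f(k,\varepsilon)N^{O(1)}$, for some function $f$.*

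*Proof.* We solve the discrete instances in Algorithm 1 as follows. Greedily choose a maximal set $X$ of columns no two of which are twins. Replace every column by a twin in $X$, keeping multiplicities. This changes the error of any choice of centers by a factor of at most $1+\gamma$ in either direction. By Lemma 3.9, Theorem 3.8 applies to the new instance. Running it with accuracy $\gamma$ solves the original instance with $\alpha=(1+\gamma)^3$. The proof of Theorem 3.6 now gives a factor $1+O(\varepsilon)$, and rescaling $\varepsilon$ proves the second claim.

For the first claim, try every outcome of the random choices in Algorithm 2. There are at most $(k|\mathcal L|)^k(n(2\Lambda+1))^{ks}$ outcomes, which is polynomial for fixed $k$ and $\varepsilon$. By Theorem 3.1 at least one of them succeeds. □

When both numbers of clusters are small, we can use Theorem 3.1 on both sides.

**Corollary 3.11.** *For every fixed $p\ge1$, a $(1+\varepsilon)$-approximate co-clustering can be found with probability at least $2/3$ in time $\Phi(k+\ell,\varepsilon)N^{O(1)}$.*

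*Proof.* Take $T$ and $\varepsilon'$ as in Algorithm 1. Independently draw $\sigma$ from `Label`$(A,k,T,\varepsilon')$ and $\psi$ from `Label`$(A^{\mathsf T},\ell,2T,\varepsilon')$. If the first call succeeds, then $(\sigma,\psi^*,M^*)$ has cost at most $\mathrm{OPT}^p+\varepsilon'T\le2T$. Its column centers and $\psi^*$ then satisfy the hypothesis of Theorem 3.1 for the second call.

So with probability at least $1/(mn\,\Phi(k+\ell,\varepsilon))$, the cost of $(\sigma,\psi,M^*)$ is at most $\mathrm{OPT}^p+3\varepsilon'T\le(1+\varepsilon)\mathrm{OPT}^p$. Repeat the experiment, optimize the block values each time, and keep the best result. □

The argument extends to tensors of order $d$, where each mode is partitioned and each product of clusters receives one value.

**Corollary 3.12.** *For fixed $p\ge1$ and $d$, tensor clustering has a PTAS if the numbers of clusters are fixed in all modes but one.*

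*Proof.* Let $P_e$ average along mode $e$ over the clusters of a $16$-approximate clustering of its slices. Since $P_e$ is a projection that does not increase the norm, $\|A-P_eA\|\le32\,\mathrm{OPT}$. Telescoping gives $\|A-P_1\cdots P_dA\|\le32d\,\mathrm{OPT}$. Put $T=2\|A-P_1\cdots P_dA\|^p$, so that $2\,\mathrm{OPT}^p\le T\le2(32d)^p\,\mathrm{OPT}^p$. We may assume $T>0$.

For each of the $d-1$ bounded modes, list all outputs of Algorithm 2 on its slices, with accuracy $\varepsilon'\le1/(2d)$. Starting from an optimal solution, Theorem 3.1 lets us replace the labelings of these modes by listed ones, one mode at a time. Each replacement adds at most $\varepsilon'T$, so the cost stays at most $T$ throughout.

For each combination of listed labelings, the centers of the last mode lie in a space $W_\sigma$ whose dimension is at most the product of the fixed numbers of clusters. We finish by Lemma 3.5 and the first paragraph of the proof of Theorem 3.10, with $\varepsilon'$ and $\gamma$ sufficiently small. □

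## 4 Hardness for many clusters

This section concerns $p=2$. A *unique game* consists of a biregular bipartite graph $(U,V,E)$, an integer $q$, and a permutation $\pi_{uv}$ of $[q]$ for each edge. A labeling of the vertices by $[q]$ satisfies the edge $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. We use the Unique Games Conjecture [16] in the following form: for every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish games in which a $1-\eta$ fraction of the edges can be satisfied from games in which at most an $\eta$ fraction can.

**Theorem 4.1.** *Under the Unique Games Conjecture, for every $\varepsilon>0$ it is NP-hard to approximate Frobenius co-clustering within $\sqrt2-\varepsilon$. This holds even if an optimal $k$-means clustering of the rows and an optimal $\ell$-means clustering of the columns are supplied with the input.*

*Proof.* We build a matrix whose one-sided problems have many optimal solutions, and in which choosing compatible ones amounts to solving the game.

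**Construction** Identify the vertices with distinct positive integers. Put $Z=4^q|E|$ and $\Omega=2q+3Z$. The rows are the pairs $(u,x)\in U\times\{\pm1\}^q$ and the columns are the pairs $(v,y)\in V\times\{\pm1\}^q$. Set
$$A_{(u,x),(v,y)}=\Omega(u+v)+\begin{cases}\sum_ax_ay_{\pi_{uv}(a)}&\text{if }uv\in E,\\0&\text{otherwise,}\end{cases}$$
and take $k=m/2$ and $\ell=n/2$.

A cluster that contains rows, or columns, of two different vertices costs at least $(\Omega-2q)^2/2>2Z$, in both the one-sided and the two-sided problem. We may therefore consider only solutions that partition the cube of each vertex separately. For these solutions the term $\Omega(u+v)$ has no effect on the cost.

Let $X$ be the $2^q\times q$ matrix whose rows are the points of the cube, so that $X^{\mathsf T}X=2^qI$. For a vertex $u$ on either side, let $P_u$ average over its $k_u$ clusters, and put
$$M_u=2^{-q}X^{\mathsf T}(I-P_u)X=\tfrac12\,\mathbb E\,(x-x')(x-x')^{\mathsf T}.$$
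Here $x$ is uniform in the cube and $x'$ is uniform in the cluster of $x$. Note that $x'$ is also uniform in the cube and that $0\preceq M_u\preceq I$. Writing $d_H$ for the Hamming distance,
$$\operatorname{tr}M_u=2\,\mathbb E\,d_H(x,x')\ge2\Pr[x\ne x']=2(1-k_u2^{-q})=:e_u.\tag{4.1}$$
The numbers $e_u$ lie in $[0,2]$ and average at least $1$ on each side.

Let $\Pi$ be the permutation matrix of $\pi_{uv}$. Up to the constant term, the submatrix of the edge $uv$ is $X\Pi X^{\mathsf T}$, and its best block approximation is $P_uX\Pi X^{\mathsf T}P_v$. By the Pythagorean theorem its cost is $4^q\chi_{uv}$, where
$$\chi_{uv}=q-\operatorname{tr}\big((I-M_u)\Pi(I-M_v)\Pi^{\mathsf T}\big)=\operatorname{tr}M_u+\operatorname{tr}M_v-\operatorname{tr}(M_u\Pi M_v\Pi^{\mathsf T}).\tag{4.2}$$
In particular $\chi_{uv}\ge\max\{\operatorname{tr}M_u,\operatorname{tr}M_v\}$.

**The one-sided problems** The one-sided cost of a row partition is $4^q\sum_{uv\in E}\operatorname{tr}M_u$, which is at least $Z$ by (4.1) and regularity. If we pair the points of a cube along coordinate $a$, then $M_u$ has a single nonzero entry, a $1$ in position $(a,a)$. Pairing every cube along its first coordinate therefore costs $Z$ and is optimal. The same holds for the columns, so the reduction can supply both optimal clusterings.

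**Completeness** Given a labeling that satisfies a $1-\eta$ fraction of the edges, pair each cube along the label of its vertex. By (4.2), $\chi_{uv}$ is $1$ on satisfied edges and $2$ on the others. The cost is at most $(1+\eta)Z$.

**Soundness** Suppose that at most an $\eta$ fraction of the edges can be satisfied, and consider a solution of cost at most $2Z$. Then $\operatorname{tr}M_u$ averages at most $2$ on each side. Fix a large integer $L$. Call a vertex *light* if $\operatorname{tr}M_u\le L$, and let $E'$ be the set of edges with two light endpoints. Then $|E\setminus E'|\le4|E|/L$, so (4.1) gives
$$\sum_{uv\in E'}(\operatorname{tr}M_u+\operatorname{tr}M_v)\ge(2-16/L)|E|.\tag{4.3}$$

For a light vertex write $M_u=M_u'+M_u''$, splitting the expectation according to whether $d_H(x,x')\le L^5$ or not. The Cauchy–Schwarz inequality on the support of $x-x'$ gives $M_u'\preceq L^5\operatorname{diag}(M_u)$.

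By Markov's inequality, $\Pr[d_H(x,x')>L^5]\le1/(2L^4)$. For a unit vector $w$ we have $\mathbb E\langle w,x\rangle^4\le3$, and so $\mathbb E\langle w,x-x'\rangle^4\le48$. Cauchy–Schwarz now gives
$$w^{\mathsf T}M_u''w\le\tfrac12\sqrt{48/(2L^4)}\le3/L^2.$$
Thus, for $uv\in E'$,
$$\operatorname{tr}(M_u\Pi M_v\Pi^{\mathsf T})\le L^{10}\omega_{uv}+6/L,\qquad\text{where }\ \omega_{uv}=\sum_a(M_u)_{aa}(M_v)_{\pi_{uv}(a)\pi_{uv}(a)}.\tag{4.4}$$

Label the vertices independently, giving a light vertex $u$ the label $a$ with probability at least $(M_u)_{aa}/L$. An edge of $E'$ is then satisfied with probability at least $\omega_{uv}/L^2$, so $\sum_{E'}\omega_{uv}\le L^2\eta|E|$. By (4.2)–(4.4), and since $\chi_{uv}\ge0$ on the other edges, the cost is at least
$$(2-22/L-L^{12}\eta)Z.$$

Choose $L$ large and then $\eta$ small. The ratio between the costs in the two cases approaches $2$, so the ratio between the errors approaches $\sqrt2$. □

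## 5 Discussion and future work

When one side has few clusters, co-clustering can be approximated as well as one-sided clustering with prescribed candidate centers. When that number of clusters is fixed, it can be approximated arbitrarily well.

The dependence on $k$ in Theorem 3.1 is unlikely to improve by much. Optimizing the centers of each sampled labeling gives an approximation scheme for Euclidean $k$-means. Karthik and Minzer [15] rule out such a scheme with running time $2^{(k/\varepsilon)^{1-\Omega(1)}}N^{O(1)}$, under their Almost Exponential Time Hypothesis.

Several questions remain. With both $k$ and $\ell$ unrestricted, the best polynomial-time Frobenius ratio lies between $\sqrt2$ (under the Unique Games Conjecture) and the value $\sqrt{22/3}+\varepsilon$ obtained from [1, 6]. The dimension bound in Lemma 3.9 is very large, and a direct algorithm for the column problem should give a faster scheme. Our exponent grows with $p$, so the results say nothing about the maximum norm, whose exact complexity was studied in [4]. Finally, we have treated only residues measured from a single value per block, and not the second residue discussed in [1], which also removes row and column averages.
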